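# ON THE CONVERGENCE BALL OF NEWTON-HSS METHODS: A SHORT PROOF FOR ARBITRARY NUMBERS OF INNER STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton-HSS method solves each Newton equation approximately by the Hermitian and skew-Hermitian splitting (HSS) iteration. Bai and Guo gave an explicit convergence ball and a convergence rate for it, assuming that the Jacobian matrix is positive definite at the solution and satisfies a Lipschitz condition centered there. We give a short, self-contained proof of their theorem by keeping the splitting matrices in factored form. Under the same assumptions on the Jacobian matrix, every outer step reduces the error in the weighted norm of their theorem, whatever the number of inner steps. This holds up to a radius that is larger than theirs and does not depend on the numbers of inner steps.

*Mathematics subject classification:* 65H10, 65F10.

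*Key words:* Newton-HSS method, Inexact Newton method, Convergence ball, Cayley transform.

## 1. Introduction

Consider the system of nonlinear equations

$$F(x)=0,\qquad F:\mathbb D\subset\mathbb C^n\to\mathbb C^n, \tag{1.1}$$

and split its Jacobian matrix as $F'(x)=H(x)+S(x)$, where

$$H(x)=\tfrac12\big(F'(x)+F'(x)^*\big),\qquad S(x)=\tfrac12\big(F'(x)-F'(x)^*\big).$$

Throughout, $x_\star$ is a solution of (1.1) at which the Jacobian matrix is positive definite, that is, all eigenvalues of $H(x_\star)$ are positive.

For large problems, the linear system in a Newton step is usually solved by an inner iteration. The local theory of such schemes was developed by Ortega and Rheinboldt [7], Sherman [8], and Dembo, Eisenstat and Steihaug [4]. Bai and Guo [3] chose as the inner solver the HSS iteration of Bai, Golub and Ng [2]. Their main result, Theorem 3.2 of [3], gives an explicit convergence ball and a bound on the rate. Semilocal and global convergence were later studied by Guo and Duff [5], with a correction by Argyros, George and Magreñán [1]. For modified and multi-step variants, see [6, 9].

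The proof in [3] multiplies out the two splitting matrices and carries quadratic perturbation bounds through a chain of estimates. It then obtains the rate from a general theorem in [7]. We know of no shorter proof in the literature.

In this paper we leave the splitting matrices factored. Each factor is a linear perturbation of a fixed matrix, so a single estimate controls the inner iteration, and convergence and the rate both follow from it. The tools are the spectral theorem and the Neumann series. The argument also covers a case that is asserted in [3] but not reached by the proof there, namely that of early inner iteration counts below their lower limit.

Section 2 recalls the method, Section 3 contains the proof, and Section 4 compares it with the original one.

## 2. The Newton-HSS Iteration

Fix $\alpha>0$. Where the argument of a matrix function is omitted, it is the current point $x$.

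**The Newton-HSS Method** [3]. For a point $x$ and an integer $l\ge1$, start from $s^{(0)}=0$ and solve

$$\begin{cases}(\alpha I+H)s^{(j+\frac12)}=(\alpha I-S)s^{(j)}-F(x),\\ (\alpha I+S)s^{(j+1)}=(\alpha I-H)s^{(j+\frac12)}-F(x),\end{cases}\qquad j=0,\dots,l-1.$$

Put $\Phi_l(x)=x+s^{(l)}$. For a starting point $x^{(0)}$ and positive integers $l_0,l_1,\dots$, the iterates are $x^{(k+1)}=\Phi_{l_k}(x^{(k)})$.

Eliminating the half step gives $Bs^{(j+1)}=Cs^{(j)}-F(x)$, where

$$B=\frac1{2\alpha}(\alpha I+H)(\alpha I+S),\qquad C=\frac1{2\alpha}(\alpha I-H)(\alpha I-S),\qquad B-C=F'(x). \tag{2.1}$$

Thus $\Phi_l(x)$ is well defined when $B$ is nonsingular, and we then write $T=B^{-1}C$.

Denote the values of $F',H,S,T$ at $x_\star$ by $A_\star,H_\star,S_\star,T_\star$, and put

$$e=x-x_\star,\qquad E(x)=A_\star^{-1}\big(F'(x)-A_\star\big),\qquad w=A_\star^{-1}F(x)-e.$$

Since $s^{(1)}=-B^{-1}A_\star(e+w)$, we have

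$$\Phi_1(x)-x_\star=Ze-(I-Z)w,\qquad Z:=I-B^{-1}A_\star. \tag{2.2}$$

If $I+E$ is also nonsingular, the inner iteration has the fixed point $-F'(x)^{-1}F(x)$. Hence $s^{(l)}=-(I-T^l)F'(x)^{-1}F(x)$, which gives the usual error formula for Newton-iterative methods (cf. [3, 7]):

$$\Phi_l(x)-x_\star=T^le+(I-T^l)p,\qquad p:=e-F'(x)^{-1}F(x)=(I+E)^{-1}(Ee-w). \tag{2.3}$$

Let $P=\alpha I+S_\star$ and $Q=\alpha I+H_\star$. As in [3], vectors and matrices are measured by

$$\|y\|=\|Py\|_2,\qquad \|M\|=\|PMP^{-1}\|_2.$$

The reason for this choice is the following computation, due to Bai, Golub and Ng [2]. The Cayley transforms

$$K=Q^{-1}(\alpha I-H_\star),\qquad U=(\alpha I-S_\star)P^{-1}$$

are Hermitian and unitary, respectively, and $PT_\star P^{-1}=KU$. Therefore

$$\theta:=\|T_\star\|=\|K\|_2=\max_{\lambda\in\lambda(H_\star)}\frac{|\alpha-\lambda|}{\alpha+\lambda}<1, \tag{2.4}$$

where $\lambda(\cdot)$ denotes the spectrum.

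## 3. The Local Convergence Analysis

We use three elementary facts. First, by the Neumann series, if $M$ has induced norm $m<1$, then $I+M$ has an inverse of norm at most $1/(1-m)$.

Second, the spectral radius $\rho$ is bounded by every induced norm, so

$$\|M\|_2=\rho(M)\le\|M\|\qquad\text{for Hermitian or skew-Hermitian }M. \tag{3.1}$$

Third, suppose that $F$ is Gateaux- (G-) differentiable with $F'$ bounded on the segment from $x_\star$ to $x$. Then $\xi\mapsto F(x_\star+\xi e)$ is Lipschitz on $[0,1]$, and hence

$$w=\int_0^1E(x_\star+\xi e)\,e\,d\xi. \tag{3.2}$$

We write $l_o=\liminf_{k\to\infty}l_k$, with the convention $\sigma^\infty=0$ for $0\le\sigma<1$.

For completeness we begin with the qualitative result, Theorem 3.1 of [3]. It is a special case of [7, Theorem 11.1.5], and its proof is the classical adapted-norm argument. The main theorem does not depend on it.

**Theorem 3.1.** *Let $F$ be G-differentiable near a zero $x_\star$, with $F'$ continuous and positive definite at $x_\star$. Then $x_\star$ has a neighborhood from every point of which, for all positive integers $l_k$, the Newton-HSS iterates are well defined and satisfy*

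$$\limsup_{k\to\infty}\|x^{(k)}-x_\star\|^{1/k}\le\rho(T_\star)^{l_o}<1.$$

*Proof.* Given $\sigma\in(\rho(T_\star),1)$, choose a vector norm $|\cdot|$ whose induced norm satisfies $|T_\star|<\sigma$. Near $x_\star$, the matrices $B$ and $I+E$ are nonsingular and $|T|\le\sigma$. By (2.3) and (3.2), $p=o(|e|)$, so

$$|\Phi_l(x)-x_\star|\le\big(\sigma^l+o(1)\big)|e|\qquad\text{as }x\to x_\star,\text{ uniformly in }l.$$

One choice of $\sigma$ gives a neighborhood of convergence. Along a convergent sequence the estimate applies for every $\sigma$, and equivalence of norms gives the rate. □

We now turn to the main theorem. Let $\mathbb N(x_\star,r)=\{x:\|x-x_\star\|<r\}$.

**Theorem 3.2.** *Let $F$ be G-differentiable on $\mathbb N(x_\star,r)\subset\mathbb D$, with $F(x_\star)=0$ and $F'(x_\star)$ positive definite. Assume that*

$(A_1)$ $\quad\|H_\star\|\le\beta,\quad\|S_\star\|\le\beta,\quad\|A_\star^{-1}\|\le\gamma$;

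$(A_2)$ $\quad\|H(x)-H_\star\|\le L_h\|x-x_\star\|$ *and* $\|S(x)-S_\star\|\le L_s\|x-x_\star\|$ *on* $\mathbb N(x_\star,r)$.

*Put $L=L_h+L_s$, and suppose that*

$$\gamma Lr\Big(1+\frac\beta\alpha\Big)\le\frac{1-\theta}{3-\theta}. \tag{3.3}$$

*Then, for every $x^{(0)}\in\mathbb N(x_\star,r)$ and all positive integers $l_k$, the Newton-HSS iterates are well defined, the errors $\|x^{(k)}-x_\star\|$ decrease to zero, and*

$$\limsup_{k\to\infty}\|x^{(k)}-x_\star\|^{1/k}\le\theta^{l_o}. \tag{3.4}$$

*Proof.* We may assume $L>0$, since otherwise $L_h$ can be raised slightly without violating (3.3). Let $\nu$ be the least modulus of an eigenvalue of $H_\star$ or $S_\star$, and let $\omega=\max\{\alpha,\nu\}$. For a point $x$ with $t=\|e\|<r$, put

$$u=\gamma Lt,\qquad v=Lt/\omega,\qquad q=\theta+2v.$$

*Step 1: $u<\frac13$ and $q<1-2u$.* Let $c=(1-\theta)/2$. By (3.3),

$$u\Big(1+\frac\beta\alpha\Big)<\frac c{1+c}\le\frac13 .$$

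If $y$ is an eigenvector at which $\nu$ is attained and $\|y\|=1$, then $1\le\gamma\|H_\star y+S_\star y\|\le\gamma(\beta+\nu)$. Also, $\lambda(H_\star)\subset[\nu,\beta]$, so (2.4) gives

$$c=\min_{\lambda\in\lambda(H_\star)}\frac{\min\{\alpha,\lambda\}}{\alpha+\lambda}\ge\frac{\min\{\alpha,\nu\}}{\alpha+\beta}.$$

Since $\nu/\omega=\min\{\alpha,\nu\}/\alpha$, it follows that

$$u+v\le u\Big(1+\frac{\beta+\nu}{\omega}\Big)\le u\,\frac{\alpha+\beta+\min\{\alpha,\nu\}}{\alpha}\le u\Big(1+\frac\beta\alpha\Big)(1+c)<c.$$

This is the inequality $q<1-2u$.

*Step 2: $B$ is nonsingular, $\|T\|\le q$ and $\|Z\|\le q$.* Put

$$X=Q^{-1}(H-H_\star),\qquad Y=(S-S_\star)P^{-1},\qquad a=\|X\|_2,\qquad b=\|Y\|_2.$$

The matrices $P$ and $Q$ are normal, and their eigenvalues have modulus at least $\omega$. Hence $a+b\le v<\frac12$ by (3.1) and $(A_2)$. The definitions (2.1) read

$$2\alpha B=Q(I+X)(I+Y)P,\qquad 2\alpha C=Q(K-X)(U-Y)P,$$

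and at $x_\star$ their difference is $2\alpha A_\star=Q(I-KU)P$. Thus $B$ is nonsingular, and

$$\begin{aligned}PTP^{-1}&=(I+Y)^{-1}(I+X)^{-1}(KU-XU-KY+XY),\\ PZP^{-1}&=(I+Y)^{-1}(I+X)^{-1}(KU+X+Y+XY).\end{aligned}$$

As $\|K\|_2=\theta<1$ and $U$ is unitary,

$$\max\{\|T\|,\|Z\|\}\le\frac{\theta+a+b+ab}{(1-a)(1-b)}=1-\frac{1-\theta-2(a+b)}{(1-a)(1-b)}\le q. \tag{3.5}$$

The last inequality holds because the last numerator is at least $1-q>0$ and the denominator lies in $(0,1]$.

*Step 3: every outer step reduces the error.* By $(A_1)$, $(A_2)$ and (3.2), $\|E\|\le u$ and $\|w\|\le ut/2$. Hence (2.2) gives

$$\|\Phi_1(x)-x_\star\|\le(q+u)t\le(1-u)t,$$

and (2.3) gives, for every $l\ge1$,

$$\|\Phi_l(x)-x_\star\|\le\Big(q^l+(1+q^l)\frac{3u}{2(1-u)}\Big)t. \tag{3.6}$$

For $l\ge2$ we insert $q^l\le(1-2u)^2$ and use $u<\frac13$. The factor in (3.6) is then at most

$$1-\frac{u(1-2u-2u^2)}{1-u}\le1-\frac u9.$$

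Consequently every $\Phi_l$ maps the ball into itself, and $t_k=\|x^{(k)}-x_\star\|$ satisfies

$$t_{k+1}\le t_k-\tfrac19\gamma L\,t_k^2.$$

Therefore $t_k$ decreases to zero.

Finally, let $m\le l_o$ be a positive integer. Then $l_k\ge m$ for large $k$, while $u\to0$ and $q\to\theta$ along the iteration. So (3.6) gives $t_{k+1}\le(\theta^m+o(1))t_k$. Taking $m=l_o$, or letting $m\to\infty$ when $l_o=\infty$, proves (3.4). □

The theorem of Bai and Guo is a special case.

**Corollary 3.1** ([3, Theorem 3.2]). *Keep the hypotheses of Theorem 3.2 other than (3.3). Let $\tau\in(0,\frac{1-\theta}{\theta})$, $l_o>\big\lceil-\ln(2\beta\gamma)/\ln((\tau+1)\theta)\big\rceil$ and $0<r<\min\{r_+^{(1)},r_+^{(2)}\}$, where*

$$r_+^{(1)}=\frac{\alpha+\beta}{L}\left(\sqrt{1+\frac{2\tau\alpha\theta}{\gamma(2+\tau\theta)(\alpha+\beta)^2}}-1\right),\qquad r_+^{(2)}=\frac{1-2\beta\gamma[(\tau+1)\theta]^{l_o}}{3L\gamma}.$$

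*Then, for every $x^{(0)}\in\mathbb N(x_\star,r)$ and every sequence of positive integers $l_k$ with lower limit $l_o$, the Newton-HSS iterates are well defined, converge to $x_\star$ and satisfy (3.4).*

*Proof.* From $\sqrt{1+2z}-1\le z$ and $\tau\theta<1-\theta$ we get

$$\gamma Lr_+^{(1)}\Big(1+\frac\beta\alpha\Big)\le\frac{\tau\theta}{2+\tau\theta}<\frac{1-\theta}{3-\theta}.$$

So $r<r_+^{(1)}$ already implies (3.3). □

In particular, the radius $r_+^{(2)}$ and the lower bound on $l_o$ can be deleted from the hypotheses. The bound on $\theta$ stated with the theorem in [3] is contained in (2.4).

## 4. Remarks

### 4.1. The Two Proofs

The weighted norm, the identity (2.4) and the error formula (2.3) come from [2, 3, 7]. The difference lies in the treatment of the inner iteration.

The proof in [3] estimates, in turn, the inverse of $B$ at $x_\star$, the variation of the product $HS$, the variations of $B$ and $C$, the inverse of $B$ at $x$, and the variation of $T$. It then solves a quadratic inequality involving the auxiliary parameter $\tau$. Here the factorization in Step 2 and the single bound (3.5) replace that chain. They work because each perturbation stands next to the shifted matrix that absorbs it: $H-H_\star$ next to $Q^{-1}$, and $S-S_\star$ next to $P^{-1}$.

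In addition, the leading term $T^le$ of (2.3) is estimated as it stands. In [3] it appears as $T^lF'(x)^{-1}A_\star e$, and the factors are bounded separately. This introduces the constant $2\beta\gamma$, which is why that proof needs a lower bound on $l_o$ and a separate theorem for the rate.

### 4.2. The Early Inner Iteration Counts

The error reduction factor obtained in [3] is

$$g(t;l)=\frac{2\gamma}{1-L\gamma t}\Big(Lt+\beta[(\tau+1)\theta]^l\Big),$$

and the induction there uses $g(t;l_k)\le g(t;l_o)$ for every $k$. This requires $l_k\ge l_o$, which a finite lower limit guarantees only for large $k$.

For the earlier steps, $g$ may exceed one. If $A_\star=\operatorname{diag}(1,4)$ and $\alpha=2$, for example, then $g(t;1)\ge2\beta\gamma\theta\ge\frac83$. The estimate then does not keep the iterates in the ball. Step 3 above does so for every $l\ge1$, and hence the theorem holds exactly as it is stated in [3].

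### 4.3. Positive Definiteness on the Ball

The method is formulated in [3] for Jacobian matrices that are positive definite throughout the domain. Our proof uses this property only at $x_\star$, but it holds automatically on the ball of Theorem 3.2. Indeed, for every $\lambda\in\lambda(H_\star)$, Step 1 gives

$$\|H(x)-H_\star\|_2\le v\omega<c\,\omega\le\frac{\min\{\alpha,\lambda\}\max\{\alpha,\lambda\}}{\alpha+\lambda}<\lambda .$$

## 5. Conclusions

The local convergence theorem of Bai and Guo follows from one factored perturbation bound and elementary scalar estimates. If $F'(x_\star)$ is positive definite and $(A_1)$, $(A_2)$ and (3.3) hold, then the Newton-HSS errors decrease monotonically to zero, with root convergence factor at most $\theta^{l_o}$. The numbers of inner steps enter this bound on the rate, but they do not enter the guaranteed radius.
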